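# Learning Permutations with Higher Order Losses: A Regret–Time Tradeoff That Is Tight under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning of permutations of $n$ elements when the loss is an average of $[0,1]$-valued terms, each depending on the positions of $k$ elements, with $2\le k\le \ln n$. Helmbold and Warmuth left this setting open. Suppose that the losses of $T$ trials are fixed in advance and that the learner has time $\tau$ per trial, where $\tau\ge n^{Ck}$ and $\tau T\le n^{cn}$ for suitable constants $C,c>0$. We give an algorithm with expected regret

$$O\left(\min\left\{T,\ \sqrt{Tk\ln n}+\frac{T\,k\ln n}{\sqrt{\ln(\tau T)}}\right\}\right).$$

We prove a lower bound that matches this up to a constant factor for infinitely many $n$. It assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH) and parameters that grow regularly with $n$. Under the same assumptions, our reduction shows that the known $n^{O(\ln n/\varepsilon^2)}$ time additive approximations for quadratic assignment and free games have the optimal exponent, up to a constant factor, for $\varepsilon$ between $\sqrt{\ln n/n}$ and a small constant.

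**Keywords:** permutations, on-line learning, quadratic assignment, regret, computational lower bounds

## 1. Introduction

The quality of an assignment often depends on how its parts interact. Consider a data center that places $n$ services on $n$ machines every morning. The cost of a pair of services depends on that day's traffic between them and on the two machines they occupy. The operator learns these costs in the evening, and would like to do nearly as well over many days as the best fixed placement. The expected excess cost is the *regret*.

Helmbold and Warmuth (2009) treated the case without interactions, in which each element pays for its own position. Their algorithm PermELearn is efficient and has optimal regret. They closed by asking what can be proved when the loss depends on the positions of several elements at once.

With unlimited computation there is a short answer. Normalize the loss of a trial to $[0,1]$, and let each term involve $k$ elements. The Component Hedge algorithm of Koolen et al. (2010) then has regret $O(\sqrt{Tk\ln n})$. However, already for $k=2$ it has to optimize over the quadratic assignment polytope, which is NP-hard. The question that remains is how much regret a given amount of computation allows.

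We answer this question up to a constant factor, conditionally on Gap-ETH. Let $2\le k\le\ln n$, and let the learner have time $\tau\ge n^{Ck}$ per trial, with $\tau T\le n^{cn}$. The best worst-case regret on loss sequences fixed in advance is of order

$$\min\left\{T,\ \sqrt{Tk\ln n}+\frac{T\,k\ln n}{\sqrt{\ln(\tau T)}}\right\}.\tag{1}$$

The upper bound (Theorem 6) and the necessity of the first term of the sum (Theorem 7) are unconditional. The necessity of the second term (Theorem 10) holds for infinitely many $n$, assuming randomized Gap-ETH and regularly growing parameters. For pairwise losses, polynomial time per trial and $n^{\ln n}\le T\le n^{cn/2}$, formula (1) says that the best average regret is of order $\ln n/\sqrt{\ln T}$. Without a time limit it is of order $\sqrt{\ln n/T}$.

Our algorithm, TupleELearn, combines known tools. It updates its weights by exponential factors, as PermELearn and Component Hedge do, and projects them onto a relaxation in the hierarchy of Sherali and Adams (1990). To predict, it first conditions on the positions of a few random elements. This is correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012; Manurangsi and Raghavendra, 2017), which Yoshida and Zhou (2014) applied to off-line assignment problems. It then merges random permutations by a variant of the method of Arora et al. (2002). On-line learning over a relaxation also appears in the local learning model of Christiano (2014), for which Awasthi et al. (2015) proved lower bounds from planted subgraph assumptions.

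The main new contribution is the computational lower bound. Its off-line counterpart concerns estimating the optimum of a pairwise loss to within $\varepsilon$. Arora et al. (2002) do this in time $n^{O(\ln n/\varepsilon^2)}$. Aaronson et al. (2014) obtain the same running time for the closely related *free games*, and prove a lower bound of $n^{\tilde\Omega(\ln n/\varepsilon)}$ under the Exponential Time Hypothesis (ETH). In our setting an exponent of $1/\varepsilon$ corresponds to an average regret of about $\ln^2 n/\ln(\tau T)$, which is the square of the true value.[^1]

Their reduction maps satisfiable formulas to games that can always be won. They also show that such games can be told apart from games of value $1-\varepsilon$ in time $n^{O(\ln n/\varepsilon)}$, so a different kind of reduction is needed. In ours, every permutation has loss close to $1/2$. A satisfying assignment corresponds to an unusually long sum of vectors. Each element chooses, from a list of Gaussian directions, the one best aligned with that sum, and the small advantage it gains measures the length. This yields the right dependence on $n$, $\varepsilon$ and $k$ together.

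We also settle another question of Helmbold and Warmuth. Hedge with one expert per permutation and any fixed learning rate has worst-case regret $\Omega(\sqrt{Tn\ln n})$ for large $n$ and $T\ge n^2$, even without interactions (Theorem 3). It therefore cannot match PermELearn.

Sections 2 and 3 give the notation and the protocol. Section 4 describes the algorithm and Section 5 bounds its regret. Section 6 contains the lower bounds, and Section 7 concludes. The proof about Hedge is in Appendix A.

[^1]: We recall, but have not been able to check, a recent preprint by Golowich that obtains the exponent $(\ln n/\varepsilon^2)^{1-o(1)}$ for free games under ETH when $\varepsilon$ decreases more slowly than any power of $n$. We claim no priority for that statement. Under Gap-ETH our bound loses only a constant in the exponent, extends to $\varepsilon=\sqrt{\ln n/n}$, and covers permutations and higher orders.

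## 2. Notation

Throughout, $2\le k\le\ln n$. Hence $n\ge8$ and $k^2\le n$. We write $[n]=\{1,\dots,n\}$. The set of ordered $k$-tuples of distinct members of $[n]$ is $[n]_k$, and its size is $(n)_k$. Since $k^2\le n$, we have $(n)_k\ge n^k/2$.

An *array* $A$ has an entry $A_{I,J}$ for each $I,J\in[n]_k$. For $I$ uniform on $[n]_k$, define

$$A\bullet B=\mathbb E_I\sum_J A_{I,J}B_{I,J}.$$

We identify a permutation $\Pi$ with the array that has $\Pi_{I,J}=1$ if $\Pi(I)=J$, and 0 otherwise. For arrays whose rows are probability vectors, the relative entropy is

$$\Delta(A,B)=\mathbb E_I\sum_J A_{I,J}\ln\frac{A_{I,J}}{B_{I,J}}.$$

If $L$ has entries in $[0,1]$, then the inequalities of Pinsker and Jensen give

$$\Delta(A,B)\ge 2\,(A\bullet L-B\bullet L)^2.\tag{2}$$

We also use Gaussian concentration (Boucheron et al., 2013). If $g$ is a standard Gaussian vector and $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(g)\le\lambda^2$ and, for $x\ge0$,

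$$\Pr\big[f(g)>\mathbb Ef(g)+\lambda x\big]\le e^{-x^2/2}.\tag{3}$$

## 3. On-line Protocol

A *loss of order $k$* is an array $L$ with entries in $[0,1]$. The loss of a permutation is

$$\Pi\bullet L=\mathbb E_I\,L_{I,\Pi(I)}.$$

To express our bounds for a sum over tuples, multiply them by $(n)_k$.

The data center example has order 2, as does the Kendall distance to a target ranking. The losses of Helmbold and Warmuth, divided by $n$, are the special case in which $L_{I,J}$ depends only on the first coordinates of $I$ and $J$. We call these *first order* losses.

Nature fixes $L^1,\dots,L^T$ in advance. The learner knows $n$, $k$ and $T$. In trial $t$:

- The learner randomly chooses a permutation $\widehat\Pi^t$.
- It receives $L^t$ and incurs loss $\widehat\Pi^t\bullet L^t$.

Write $L^{\le t}=L^1+\dots+L^t$ and $\mathcal L_{\rm best}=\min_\Pi\Pi\bullet L^{\le T}$. The regret is $\mathbb E\sum_t\widehat\Pi^t\bullet L^t-\mathcal L_{\rm best}$.

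When discussing running time, we assume that loss entries have at most $n$ bits. A learner *uses time $\tau$* if it performs at most $\tau$ steps in each trial, with no free preprocessing. Reading one loss array already takes time $n^{\Theta(k)}$.

## 4. TupleELearn Algorithm

The algorithm has an integer parameter $r\in[n]$, which controls its running time. It represents its uncertainty by a *local distribution* $\mu$. This consists of a probability distribution $\mu_S$ on injective maps $S\to[n]$ for each $S\subseteq[n]$ with $|S|\le r+k$, subject to two conditions.

1. If $S'\subseteq S$, then $\mu_{S'}$ is the marginal of $\mu_S$. Events that involve at most $r+k$ elements thus have well defined probabilities, written $\mu(\cdot)$.
2. For every assignment $\pi$ of fewer than $r$ elements and every position $j$,
$$\sum_{i=1}^n\mu(\pi\text{ and }i\mapsto j)=\mu(\pi).$$

These are $n^{O(r+k)}$ linear conditions, and every distribution on permutations satisfies them. The *weight array* of $\mu$ is $W_{I,J}=\mu(I\mapsto J)$. Let $\mathcal P_r$ be the polytope of all such arrays.

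### 4.1 Updating the Weights

The initial array $W^0$ has all entries equal to $1/(n)_k$. After trial $t$, the algorithm computes

$$W^t=\operatorname*{argmin}_{W\in\mathcal P_r}\Phi_t(W),\qquad \Phi_t(W)=\Delta(W,W^0)+\eta\,W\bullet L^{\le t},\tag{4}$$

together with a local distribution that has this weight array. Thus $W^t$ is the relative entropy projection onto $\mathcal P_r$ of the array with entries $W^0_{I,J}\exp(-\eta L^{\le t}_{I,J})$. The first order optimality condition gives the Pythagorean inequality

$$\Phi_t(U)\ge\Phi_t(W^t)+\Delta(U,W^t)\qquad\text{for all }U\in\mathcal P_r.\tag{5}$$

### 4.2 Selecting a Permutation

An array in $\mathcal P_r$ need not be a mixture of permutations, so we can only reproduce it approximately. We use the following operation.

To *merge* permutations $\Pi_1,\Pi_2$ at an integer scale $\lambda$, let $\rho=\Pi_1^{-1}\circ\Pi_2$. Cut each cycle of $\rho$ of length $z>\lambda$ into $\lceil z/\lambda\rceil\le 2z/\lambda$ arcs of at most $\lambda$ consecutive elements. Close each arc into a cycle, and call the resulting permutation $\rho'$. Then $\Pi_2'=\Pi_1\circ\rho'$ differs from $\Pi_2$ on at most $2n/\lambda$ elements.

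Each cycle of $\rho'$ has the same image under $\Pi_1$ and $\Pi_2'$. On each cycle, use $\Pi_1$ or $\Pi_2'$ according to an independent fair coin. The result is a permutation.

**Algorithm 1** (selecting a permutation from a local distribution $\mu$)

1. Draw $p$ uniformly from $\{0,\dots,r-1\}$. Draw $p$ independent uniform elements and let $S$ be their set. Draw $\pi$ from $\mu_S$.
2. Set $X_{i,j}=\mu(i\mapsto j\mid\pi)$. By the two conditions above, $X$ is doubly stochastic.
3. Let $h=\lceil\log_2(4n)\rceil$. Using a Birkhoff decomposition of $X$, draw $2^h$ independent permutations whose permutation matrices have expectation $X$. Call them generation $h$.
4. For $\ell=h-1,\dots,0$, form generation $\ell$ by pairing up generation $\ell+1$ and merging each pair at scale $\lambda_\ell=\lceil\sqrt{2^\ell n/k}\,\rceil$.
5. Return the single member $\widehat\Pi$ of generation 0.

We analyze this in two steps. Extend $L$ by zeros to tuples $J$ with repeated positions, and let

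$$F(X)=\mathbb E_I\sum_{J\in[n]^k}L_{I,J}\prod_{s=1}^kX_{i_s,j_s}.$$

This is the loss we would incur if the elements chose their positions independently.

**Lemma 1** *For every loss $L$ and every local distribution with weight array $W$, the matrix $X$ of Algorithm 1 satisfies*

$$|\mathbb EF(X)-W\bullet L|\le k\sqrt{\frac{\ln n}{2r}}.$$

**Proof** Let $\phi_p$ be the Shannon entropy under $\mu$ of the position of one element given the positions of $p$ others, averaged over independent uniform choices of all $p+1$ elements. It is defined for $p<r+k$ and lies in $[0,\ln n]$.

For $I\in[n]^k$, let $D(I,\pi)\ge0$ be the relative entropy between the joint law of the positions of $I$ given $\pi$ and the product of its marginals. This is the sum of the marginal entropies minus the joint entropy. By the chain rule, for $I$ uniform on $[n]^k$,

$$\mathbb E\,D(I,\pi)=\frac1r\sum_{p=0}^{r-1}\sum_{s=0}^{k-1}(\phi_p-\phi_{p+s})\le\frac1r\sum_{s=0}^{k-1}s\ln n\le\frac{k^2\ln n}{2r}.$$

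At least half of all tuples lie in $[n]_k$, so restricting $I$ to that set at most doubles the expectation. By the inequalities of Pinsker and Jensen, the expected total variation distance between the two laws is then at most $k\sqrt{\ln n/(2r)}$. Averaging $L$ over the joint laws gives $W\bullet L$, and averaging it over the product laws gives $\mathbb EF(X)$. ∎

**Lemma 2** *For every loss $L$ and doubly stochastic $X$, Steps 3–5 satisfy*

$$|\mathbb E\,\widehat\Pi\bullet L-F(X)|\le 7k^{3/2}/\sqrt n.$$

**Proof** Draw $I$ uniformly from $[n]_k$. For each $s$, independently pick a uniform member of generation $\ell$, and let $j_s$ be the position it gives to $i_s$. Let $F_\ell=\mathbb E\,L_{I,J}$.

We have $F_0=\mathbb E\,\widehat\Pi\bullet L$. In generation $h$, the positions are independent whenever the $k$ picks are distinct. Hence $|F_h-F(X)|\le\binom k2 2^{-h}\le k^2/(8n)$.

To compare $F_{\ell+1}$ with $F_\ell$, condition on generation $\ell+1$. Picking one of its members amounts to picking one of $2^\ell$ pairs and tossing a coin. Replacing every $\Pi_2$ by $\Pi_2'$ changes a given $j_s$ with probability at most $1/\lambda_\ell$.

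After this replacement, the two experiments differ only in their coins. The first uses a fresh coin for each $s$. The second uses the coin of the cycle that contains $i_s$ in the chosen pair. These have the same law unless two indices pick the same pair and their elements lie in the same cycle. That has probability at most $\binom k2 2^{-\ell}\lambda_\ell/n$. Therefore

$$|F_{\ell+1}-F_\ell|\le\frac{k}{\lambda_\ell}+\frac{k^2\lambda_\ell}{2^{\ell+1}n}\le\frac{2k^{3/2}}{\sqrt{2^\ell n}}.$$

Sum over $\ell$, using $2/(1-2^{-1/2})+1/8<7$. ∎

## 5. Bounds for TupleELearn

### 5.1 Why Not One Expert per Permutation?

The obvious way to handle interactions is Hedge, which predicts $\Pi$ with probability proportional to $\exp(-\eta\,\Pi\bullet L^{\le t-1})$. Its standard regret bound is $O(\sqrt{Tn\ln n})$. Helmbold and Warmuth asked whether the structure of permutations allows a better analysis. It does not.

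**Theorem 3** *For all sufficiently large $n$, all $T\ge n^2$ and every fixed $\eta>0$, there is a sequence of first order losses on which Hedge has regret $\Omega(\sqrt{Tn\ln n})$.*

The proof is in Appendix A. Audibert et al. (2014) proved a result of this kind for a specially designed decision set. We follow their plan of using one loss sequence for small learning rates and another for large ones.

### 5.2 The Regret for a Given Level

**Lemma 4** *With $\eta=\sqrt{8k\ln n/T}$, the arrays (4) satisfy*

$$\sum_{t=1}^TW^{t-1}\bullet L^t\le\mathcal L_{\rm best}+\sqrt{Tk\ln n/2}.$$

**Proof** Put $x=(W^{t-1}-W^t)\bullet L^t$. By (5) and (2),

$$\Phi_t(W^t)-\Phi_{t-1}(W^{t-1})\ge 2x^2-\eta x+\eta\,W^{t-1}\bullet L^t\ge\eta\,W^{t-1}\bullet L^t-\eta^2/8.$$

Sum over $t$. We have $\Phi_0(W^0)=0$. Since the best permutation lies in $\mathcal P_r$, we also have $\Phi_T(W^T)\le k\ln n+\eta\mathcal L_{\rm best}$. ∎

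**Theorem 5** *For every $r\in[n]$, TupleELearn can be implemented in time $n^{O(r+k)}\ln^{O(1)}(3T)$ per trial with regret at most*

$$\sqrt{Tk\ln n/2}+8Tk\sqrt{\frac{\ln n}{r}}+1.$$

**Proof** Since $k\le\ln n$ and $r\le n$, Lemmas 1 and 2 show that the expected loss in trial $t$ is at most $W^{t-1}\bullet L^t+8k\sqrt{\ln n/r}$. Lemma 4 now gives the bound for exact computation, without its last term.

Problem (4) is a convex minimization over an explicit polytope of size $n^{O(r+k)}$. Within the stated time, the ellipsoid method (Grötschel et al., 1988) finds a local distribution whose objective value is within $1/T^2$ of the minimum. By (5) and (2), this changes $W^{t-1}\bullet L^t$ by at most $1/(\sqrt2\,T)$. Errors do not propagate, because (4) depends only on the cumulative loss.

A Birkhoff decomposition takes polynomial time (Helmbold and Warmuth, 2009, Section 4). The random draws can be made with total variation error at most $1/(4T)$ per trial. All these errors sum to less than 1. ∎

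When $r=n$, we can sample directly from $\mu_{[n]}$. The middle term then disappears, at the price of time $n^{O(n)}$.

### 5.3 Spreading the Computation over Trials

A long sequence of trials lets us use a large $r$ even when each trial is short.

**Theorem 6** *There is a constant $C$ such that, whenever $\tau\ge n^{Ck}$ and $\tau T\le n^n$, a learner using time $\tau$ achieves regret at most a constant times (1).*

**Proof** Regret never exceeds $T$. Since $T\le n^n$, there is a constant $C_1\ge1$ such that one trial of Theorem 5 takes time at most $n^{C_1r}$ for $k\le r\le n$. Take $C\ge2C_1$ sufficiently large.

If $\tau\ge T$, use $r=\lfloor\ln\tau/(C_1\ln n)\rfloor$. Then $k\le r\le n$ and $r=\Omega(\ln(\tau T)/\ln n)$, so Theorem 5 gives the result.

If $T>\tau$, use $r=\lfloor\ln T/(2C_1\ln n)\rfloor$, which has the same two properties. Divide the trials into batches of length $B=\lceil\sqrt T\rceil\ge n^{C_1r}$, padding with zero losses. Predict arbitrarily in the first batch. Run one copy of TupleELearn on the even batches and another on the remaining odd batches, each with horizon $B$. A copy plays one permutation throughout a batch and receives the average loss array of that batch.

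Each copy computes its next prediction during the preceding batch, at one step per trial. Accumulating the losses takes time $n^{O(k)}$ per trial. The regret is at most

$$B+2B\left(\sqrt{Bk\ln n/2}+8Bk\sqrt{\ln n/r}+1\right)=O\left(T^{3/4}\sqrt{k\ln n}+\frac{Tk\ln n}{\sqrt{\ln T}}\right).$$

The last term dominates up to a constant, and $\ln T\ge\frac12\ln(\tau T)$. ∎

## 6. Lower Bounds

### 6.1 Unlimited Computation

**Theorem 7** *Every learner has worst-case regret $\Omega(\min\{T,\sqrt{Tk\ln n}\})$.*

**Proof** Draw $N=\lfloor(n)_k/4\rfloor$ independent uniform permutations. Call a tuple $I$ *private* to one of them if none of the others maps $I$ to the same image. A given tuple fails to be private to a given permutation with probability at most $1/4$. So for some outcome, at least $N/2\ge n^k/20$ of the permutations have at least half of their tuples private.

Let $d=\min\{T,\lfloor\log_2(N/2)\rfloor\}=\Omega(\min\{T,k\ln n\})$. Index $2^d$ of these permutations as $\Pi^e$, with $e\in\{-1,1\}^d$. For each of them, mark exactly $(n)_k/2$ private tuples.

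Use $d$ phases of $\lfloor T/d\rfloor$ trials, followed by zero losses. In a trial $t$ of phase $p$, draw a fair sign $\xi_t$. Set $L^t_{I,\Pi^e(I)}=(1+e_p\xi_t)/2$ for every $e$ and every tuple $I$ marked for $\Pi^e$. Set all other entries to $1/2$.

The learner's expected loss in such a trial is $1/2$, while $\Pi^e$ has loss $1/2+e_p\xi_t/4$. The best $e$ opposes the sum of the signs in each phase. By Khintchine's inequality, the expected regret is at least $\frac d4\sqrt{\lfloor T/d\rfloor/2}\ge\sqrt{Td}/8$. ∎

### 6.2 Measuring a Length with Bounded Losses

We now show how bounded interactions can measure the largest length of a sum of vectors. Random embeddings of Euclidean space have been used before to transfer hardness between norms (see, e.g., Bhattiprolu et al., 2019). Here we need more: every term must be bounded, and the signal must grow at the optimal rate with both the order and the number of available choices.

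Fix an integer $K\ge2$ and put $\theta=1/K$. Suppose we have vectors $v_j(y)\in\mathbb R^d$, for $j\in[m]$ and $y\in[q]$, such that

$$\Big\|\sum_{j=1}^mw_jv_j(y_j)\Big\|^2\le\sum_{j=1}^mw_j^2\qquad\text{for all }w\in\mathbb R^m,\ y\in[q]^m.\tag{6}$$

The quantity to be measured is

$$\nu=\frac1{\sqrt m}\max_y\Big\|\sum_jv_j(y_j)\Big\|\in[0,1].$$

Let $Q=q^K$ and $\Lambda=\ln(qQ)$. Draw independent standard Gaussian vectors $g_i(a)\in\mathbb R^d$ for $i\in[m]$ and $a\in[Q]$. A *strategy* is a pair $(y,a)\in[q]^m\times[Q]^m$, so there are $e^{m\Lambda}$ strategies. For an integer $\kappa\ge1$, the *value* of a strategy is

$$V(y,a)=\mathbb E\,\sin\left(\frac\theta\kappa\Big\langle\sum_{s=1}^\kappa g_{i_s}(a_{i_s}),\ \sum_{s=1}^\kappa v_{j_s}(y_{j_s})\Big\rangle\right).\tag{7}$$

The expectation is over $2\kappa$ independent uniform indices $i_s,j_s\in[m]$.

**Lemma 8** *Assume (6) and $m\ge4\kappa^2\Lambda$, and let $\alpha=\theta\kappa\sqrt{2\Lambda/m}$. Then*

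$$\Big|\max_{y,a}V(y,a)-\alpha\nu\Big|\le6\theta\alpha$$

*with probability tending to 1 as $q\to\infty$ with $K$ fixed, uniformly in the other parameters.*

**Proof** Put $\sigma=\theta\kappa/m$, so that $\alpha=\sigma\sqrt{2m\Lambda}$. We split $\sin x$ into $x$ and $\sin x-x$.

*The linear part.* Replacing $\sin x$ by $x$ in (7) gives

$$V_1(y,a)=\frac{\theta\kappa}{m^2}\Big\langle\sum_ig_i(a_i),\ \sum_jv_j(y_j)\Big\rangle.$$

For a fixed strategy, this is a centered Gaussian with standard deviation at most $\sigma\nu$. A union bound gives

$$\Pr\big[\max V_1>(1+\theta)\alpha\nu\big]\le e^{m\Lambda-(1+\theta)^2m\Lambda}=o(1).$$

For the other direction, fix a $y$ that attains $\nu$ and choose each $a_i$ to maximize its inner product. Then

$$V_1=\frac{\theta\kappa\nu}{\sqrt m}\cdot\frac1m\sum_iZ_i,$$

where the $Z_i$ are independent maxima of $Q$ standard Gaussians. Each has mean $(1-o(1))\sqrt{2\ln Q}$ and variance at most 1. Also $\sqrt{\ln Q/\Lambda}=\sqrt{K/(K+1)}\ge1-\theta/2$. By Chebyshev's inequality, $V_1\ge(1-\theta)\alpha\nu$ with probability $1-o(1)$. Thus, with probability $1-o(1)$,

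$$|\max V_1-\alpha\nu|\le\theta\alpha.\tag{8}$$

*The remainder.* A single term $\sin x-x$ can be much larger than $\alpha$. We show that these terms cancel for all strategies simultaneously.

Fix a strategy. Concatenate the vectors $g_i(a_i)$ into a standard Gaussian vector $g\in\mathbb R^{md}$. Let $A$ be the matrix with columns $v_j(y_j)$. By (6), its operator norm is at most 1. With $e_1,\dots,e_m$ the standard basis, put

$$z=\sum_se_{i_s},\qquad z'=\sum_se_{j_s},\qquad u=\frac\theta\kappa\,z\otimes Az'.$$

The argument of the sine in (7) is $\langle g,u\rangle$. The remainder $V-V_1$ is the odd function

$$f(g)=\mathbb E_u\big[\sin\langle g,u\rangle-\langle g,u\rangle\big].$$

Let $\Sigma_1=\mathbb E\,zz^\top$. By Cauchy–Schwarz, $\mathbb E\langle z,w\rangle^2\le\kappa^2\|w\|^2/m$ for every $w$. Therefore

$$\|\Sigma_1\|\le\kappa^2/m,\qquad\operatorname{tr}\Sigma_1=\kappa+\kappa(\kappa-1)/m\le2\kappa.$$

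Since $z$ and $z'$ are independent, the matrix $\Sigma=\mathbb E\,uu^\top$ equals $(\theta/\kappa)^2\,\Sigma_1\otimes A\Sigma_1A^\top$. It follows that

$$\|\Sigma\|\le\sigma^2,\qquad\operatorname{tr}\Sigma\le4\theta^2.\tag{9}$$

For any unit vector $w$, the bound $|\cos x-1|\le|x|$ and Cauchy–Schwarz give

$$|\langle\nabla f(g),w\rangle|\le\mathbb E_u|\langle g,u\rangle\langle u,w\rangle|\le\sigma\sqrt{g^\top\Sigma g}.$$

So $f$ is $3\theta\sigma$-Lipschitz on the symmetric convex set $\mathcal C=\{g:g^\top\Sigma g\le9\theta^2\}$.

By (9), the function $\sqrt{g^\top\Sigma g}$ is $\sigma$-Lipschitz and has mean at most $2\theta$. Hence (3) and the assumption on $m$ give

$$\Pr[g\notin\mathcal C]\le e^{-\theta^2/(2\sigma^2)}=e^{-m^2/(2\kappa^2)}\le e^{-2m\Lambda}.$$

Extend $f$ from $\mathcal C$ to all of $\mathbb R^{md}$ by composing it with the Euclidean projection onto $\mathcal C$. The extension is $3\theta\sigma$-Lipschitz. It is also odd, and so has mean zero. Applying (3) to it and to its negative yields

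$$\Pr\big[|f(g)|>6\theta\sigma\sqrt{m\Lambda}\,\big]\le3e^{-2m\Lambda}.$$

The threshold equals $3\sqrt2\,\theta\alpha<5\theta\alpha$. A union bound over the $e^{m\Lambda}$ strategies, together with (8), completes the proof. ∎

### 6.3 Limited Computation

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Gap-ETH.** *There are constants $\gamma,\delta\in(0,1)$ such that no randomized algorithm does the following for all large $M$, in time $e^{\gamma M}$ and with success probability $2/3$: distinguish satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\delta M$ clauses.*

The linear size reductions of Papadimitriou and Yannakakis (1991) and Feige (1998, Section 2.1) let us assume, after changing the constants, that each clause has three distinct variables and each variable occurs in exactly five clauses.

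In a *free game*, two cooperating players receive independent uniform questions and answer without communicating. A table assigns a payoff in $[0,1]$ to each combination of questions and answers. The value of the game is the largest expected payoff.

**Theorem 9** *Assume Gap-ETH. There is a constant $c_0\in(0,1/2)$ with the following property. Let $k(n)$ and $H(n)$ be integer functions, computable in time polynomial in $n$, such that for all large $n$*

$$2\le k\le\ln n,\qquad k^2\ln^2n\le H\le c_0\,n\ln n,\qquad H(2n)\le8H(n).$$

*Then no randomized algorithm running in time $e^{2H}$ can, for all large $n$ and all losses $L$ of order $k$, estimate $\min_\Pi\Pi\bullet L$ to within*

$$c_0\,\frac{k\ln n}{\sqrt H}$$

*with probability $0.9$. For $k=2$, the same holds for the value of a free game with at most $n$ questions and $n$ answers per player.*

**Proof** We use such an algorithm to decide a formula with $M$ clauses, for large $M$. Fix an integer $K>240/\delta$, and let $\theta=1/K$ and $\beta=\gamma/24$. Implied constants below depend only on $\gamma$ and $\delta$.

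*Parameters.* Let $n$ be the least power of two with $H(n)\ge\beta M$. Then $n\to\infty$ with $M$, and

$$\beta M\le H\le8\beta M.$$

Set

$$b=\left\lfloor\frac{\ln n}{2(K+1)\ln7}\right\rfloor,\qquad q=7^b,\qquad\kappa=\lfloor k/2\rfloor,$$

and define $Q$ and $\Lambda$ as in Section 6.2. For large $n$ we have $\frac14\ln n\le\Lambda\le\frac12\ln n$. Let $m$ be the power of two with $M\le mb<2M$.

Since $M\ge H\ge k^2\ln^2n$ and $b\le\ln n$, we have $m\ge k^2\ln n\ge4\kappa^2\Lambda$. We also have $m=O(H/\ln n)$. So if $c_0$ is small enough, then $m\le n$, and hence $m$ divides $n$. The scale in Lemma 8 satisfies

$$\alpha=\Omega\big(k\ln n/\sqrt H\big).\tag{10}$$

*From a formula to vectors.* The formula has $d=3M/5$ variables. Represent each of the seven satisfying assignments of a clause by a vector in $\mathbb R^d$, with entries $\pm1$ on the three variables of the clause and zeros elsewhere.

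Divide the clauses into $m$ blocks of at most $b$ clauses each. A choice $y\in[q]$ for block $j$ selects one satisfying assignment for each of its clauses, and these need not be consistent. Let $v_j(y)$ be the sum of the selected vectors, divided by $\sqrt{15b}$. Each coordinate receives five contributions in total, and each block makes at most $3b$ contributions. Cauchy–Schwarz in each coordinate therefore gives (6).

If the formula is satisfiable, all five contributions to every coordinate can agree. The unnormalized sum then has squared length $25d=15M$, which is the largest possible. So $\nu=\nu_0$, where $\nu_0=\sqrt{M/(mb)}>1/\sqrt2$.

Suppose instead that every assignment violates at least $\delta M$ clauses, and fix any choices for the blocks. Call a variable *unanimous* if its five contributions agree. The majority assignment satisfies every clause whose variables are all unanimous. So at least $\delta M/5$ variables are not unanimous, and each of them adds at most 9, rather than 25, to the squared length. Thus $\nu^2\le(1-\delta/5)\nu_0^2$, which implies

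$$\nu\le\nu_0-\delta/15.\tag{11}$$

*From vectors to a loss array.* Draw the Gaussian vectors of Section 6.2. Divide the $n$ elements into $m$ groups of equal size. Independently give each pair (element, position) a uniformly random label in $[q]\times[Q]$. When an element of group $i$ occupies a position for which its label is $(y,a)$, it *presents* the vectors $v_i(y)$ and $g_i(a)$.

Given $I,J\in[n]_k$, place the elements of $I$ at the positions $J$. Let $G$ be the sum of the Gaussian vectors presented by the first $\kappa$ elements. Let $U$ be the sum of the vectors $v$ presented by the next $\kappa$ elements. Define

$$L_{I,J}=\frac12-\frac12\sin\Big(\frac\theta\kappa\langle G,U\rangle\Big)\in[0,1],$$

and write $P(\Pi)=1-2\,\Pi\bullet L$. We claim that, with probability $1-o(1)$,

$$\Big|\max_\Pi P(\Pi)-\max_{y,a}V(y,a)\Big|\le2k^2/m.\tag{12}$$

Given $\Pi$, choose an independent uniform representative from each group. Their labels under $\Pi$ form a random strategy $\zeta$. Both $P(\Pi)$ and $\mathbb E_\zeta V(\zeta)$ are averages of a sine term that involves $2\kappa$ groups. Conditioned on these groups being distinct, the two terms have the same law. In each experiment, a repeated group has probability at most $\binom k2/m$. Since the terms lie in $[-1,1]$,

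$$|P(\Pi)-\mathbb E_\zeta V(\zeta)|\le2k^2/m.\tag{13}$$

This proves one direction of (12).

For the other, fix a strategy that maximizes $V$. It is independent of the labels. Join an element to a position if their label is the one this strategy prescribes for the element's group. The edges are independent and have probability $e^{-\Lambda}\ge n^{-1/2}$. Such a bipartite graph has a perfect matching with probability $1-o(1)$ (Erdős and Rényi, 1964). For the corresponding permutation, $\zeta$ always equals the maximizing strategy. Now (13) completes the proof of (12).

*Deciding the formula.* Since $m\ge k^2\ln n$, we have $k^2/m=O(\alpha/\ln n)$. Also $\alpha\ge\theta/\sqrt n$, so computing the entries of $L$ to within $n^{-2}$ causes an error of $o(\alpha)$. With probability $1-o(1)$, polynomially many bits of each Gaussian suffice for this, and the construction takes time $n^{O(k)}$.

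By Lemma 8 and (12), with probability $1-o(1)$,

$$\Big|1-2\min_\Pi\Pi\bullet L-\alpha\nu\Big|\le7\theta\alpha.$$

By (10), for small enough $c_0$ the assumed algorithm has error at most $\theta\alpha/2$. It therefore determines $\nu$ to within $8\theta<\delta/30$. By (11), this decides the formula with probability $0.9-o(1)$. The total time is at most $e^{2H}+n^{O(k)}\le e^{3H}\le e^{\gamma M}$, contradicting Gap-ETH.

For free games, take $\kappa=1$. One player receives $i$ and answers $a$, and the other receives $j$ and answers $y$. The payoff is $\frac12+\frac12\sin(\theta\langle g_i(a),v_j(y)\rangle)$. The value of this game is $(1+\max V)/2$, and the same argument applies. ∎

We now return to on-line learning. Call integer functions $k(n),T(n),\tau(n)$ *regular* if they are computable in time polynomial in $n$ and if, for large $n$, doubling $n$ multiplies $k$ by at most 2 and $\ln(\tau T)$ by at most 4. This condition ensures that the reduction reaches formulas of every size.

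**Theorem 10** *Assume Gap-ETH. There is a constant $c>0$ such that the following holds for all regular $k,T,\tau$ with $2\le k\le\ln n$ and $\tau T\le n^{cn}$. Every learner that uses time $\tau$ has worst-case regret at least $c$ times (1) for infinitely many $n$.*

**Proof** Let $H=\lceil\log_2(\tau T)\rceil+k^2\lceil\log_2n\rceil^2$. If $c\le c_0/2$, this function satisfies the conditions of Theorem 9.

Suppose that the regret is at most $c_0Tk\ln n/(10\sqrt H)$ for all large $n$. Given $L$, run the learner with $L^t=L$ in every trial, and output the smallest loss among its predictions. This takes time $\tau T+Tn^{O(k)}\le e^{2H}$. The output is never below $\min_\Pi\Pi\bullet L$, and its expected excess is at most the regret divided by $T$. By Markov's inequality, we contradict Theorem 9.

So for infinitely many $n$ the regret is

$$\Omega\left(\frac{Tk\ln n}{\sqrt H}\right)=\Omega\left(\min\left\{T,\frac{Tk\ln n}{\sqrt{\ln(\tau T)}}\right\}\right).$$

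Taking the larger of this bound and that of Theorem 7 gives the result. ∎

**Corollary 11** *Assume Gap-ETH. There are constants $c',\varepsilon_0>0$ with the following property. Let $\varepsilon(n)$ be rational and computable in time polynomial in $n$, with $\sqrt{\ln n/n}\le\varepsilon\le\varepsilon_0$ and $\varepsilon(2n)\ge\varepsilon(n)/2$ for large $n$. Then no randomized algorithm running in time $n^{c'\ln n/\varepsilon^2}$ estimates the minimum of a pairwise loss to within $\varepsilon$ with probability $0.9$. The same holds for the value of a free game with at most $n$ questions and $n$ answers per player.*

**Proof** Take $\varepsilon_0=c_0/3$ and $c'=c_0^2$. Apply Theorem 9 with $k=2$ and an integer $H$ within 1 of $c_0^2\ln^2n/\varepsilon^2$. ∎

Randomized ETH alone gives nearly the same conclusion. By the quasi-linear PCP theorem (Dinur, 2007), it implies that the gap problem requires time $\exp(M/\ln^{O(1)}M)$. Our reduction has $H=\Theta(M)$ and takes time $n^{O(k)}=e^{O(\sqrt H)}$. Theorem 9 therefore holds under randomized ETH with $e^{2H}$ replaced by $\exp(H/\ln^{C'}H)$, for a constant $C'$.

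## 7. Conclusions

For losses of order $2\le k\le\ln n$, the regret has a statistical part and a computational part. Exponential weights on tuples attain the first, and conditioning followed by merging attains the second. Under Gap-ETH, both are optimal up to a constant factor for regular parameters, from time $n^{Ck}$ per trial up to total time $n^{cn}$.

Helmbold and Warmuth suggested that Fourier representations might extend their method to higher orders. Theorem 10 applies to every representation, so under its assumptions none can improve on (1) by more than a constant factor for arbitrary loss arrays. It does not address restricted families such as Kendall distances, where the tradeoff can be different.

Our bounds are stated in terms of $T$. It remains open to find the tight tradeoff in terms of $\mathcal L_{\rm best}$. For free games the exponent of the running time improves from $1/\varepsilon^2$ to $1/\varepsilon$ when a perfect strategy exists, which suggests that a small $\mathcal L_{\rm best}$ saves computation as well as regret.

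## Appendix A. Proof of Theorem 3

Here losses are $n\times n$ matrices and are summed over the elements. This rescales $\eta$ and multiplies the regret by $n$, so we must prove a bound of $\Omega(n^{3/2}\sqrt{T\ln n})$. Let $\mathbf 1$ be the all-ones matrix, $\mathrm{Id}$ the identity, and $\Gamma$ the cyclic shift $i\mapsto i+1$ modulo $n$. Put $\eta_0=\sqrt{\ln n/(nT)}$.

*Small learning rates.* Suppose $\eta\le\eta_0$, and use the loss $\mathbf 1-\mathrm{Id}$ in every trial. After $t$ trials, a permutation with $f$ fixed points has weight proportional to $z^f$, where $z=e^{\eta t}$. For a uniform permutation,

$$\mathbb E\,z^f=\psi(z):=\sum_{j=0}^n\frac{(z-1)^j}{j!}.$$

The expected number of fixed points under Hedge is thus $z\psi'(z)/\psi(z)\le z$. So Hedge loses at least $n/2$ per trial while $z\le n/2$, and the identity loses nothing. The regret is at least

$$\frac n2\min\left\{T,\frac{\ln(n/2)}{\eta_0}\right\}=\Omega\big(n^{3/2}\sqrt{T\ln n}\big).$$

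*Large learning rates.* Suppose $\eta>\eta_0$. Use pairs of trials with losses $\mathbf 1-\Gamma$ and then $\mathbf 1-\mathrm{Id}$, followed by a zero loss if $T$ is odd. In each pair, $\mathrm{Id}$ and $\Gamma$ lose $n$. A permutation with $j$ entries outside the support of $\mathrm{Id}+\Gamma$ loses $n+j$. The total weight therefore shrinks by a factor of at least $e^{\eta n}$, and by Jensen's inequality Hedge loses at least $n$ in every pair.

The support of $\mathrm{Id}+\Gamma$ is a cycle of length $2n$ in the bipartite graph of rows and columns. Removing $j\ge1$ rows and $j$ columns leaves disjoint paths, which have at most one perfect matching. So at most $n^{2j}$ permutations have exactly $j$ outside entries.

After $p\ge T/4$ pairs, normalize the weights of $\mathrm{Id}$ and $\Gamma$ to 1, and let $x=\eta_0n\le1$. The other permutations have total weight

$$\omega\le\sum_{j\ge1}\big(n^2e^{-\eta_0T/4}\big)^j\le x/4.$$

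The last inequality holds for large $n$, because $n^2\le T$, $\eta_0T\ge T^{1/4}$ and $x\ge T^{-1/2}$.

The relabeling $(i,j)\mapsto(-i,1-j)$ exchanges $\mathrm{Id}$ and $\Gamma$ and preserves the current distribution. Hence Hedge loses at least $n/2$ in the first trial of the next pair. After that trial, $\Gamma$ has weight 1, the identity has weight $e^{-\eta n}\le1-x/2$, and the others have total weight at most $\omega$. In the second trial $\Gamma$ loses $n$, so Hedge loses at least

$$\frac{n}{2-x/4}\ge\frac n2+\frac{nx}{16}.$$

There are $\Omega(T)$ such pairs, and the regret is $\Omega(Tnx)=\Omega(n^{3/2}\sqrt{T\ln n})$. ∎
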